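# A short proof of adaptivity in the two-sample location shift model with log-concave errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Das and Laha (2023) estimate the shift between two samples by a truncated one step estimator whose score comes from the smoothed log-concave maximum likelihood estimator. Their main theorem says that this estimator is adaptive. We give a short proof of that theorem for the same estimator, under the same assumptions, and with no restriction on the ratio of the sample sizes. A sign-change argument bounds the error of the estimated distribution function. This bound places the truncated score under a fixed logarithmic envelope, and the remainder terms then vanish by dominated convergence. No Hellinger rate, entropy bound or rate of convergence for the score is needed.

## 1. Introduction

In the two-sample location shift model of Stein (1956), one observes independent samples of

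$$X=\mu+e,\qquad Y=\mu+\Delta+e', \tag{1.1}$$

where $e$ and $e'$ share an unknown centered density $g$. The parameter of interest is $\Delta$. An estimator of $\Delta$ is called adaptive if it does not use $g$ and still attains the asymptotic variance that is optimal when $g$ is known.

Adaptive estimators were constructed from ranks by van Eeden (1970) and Beran (1974), and by a one step correction by Park (1990). Each of them needs tuning parameters to estimate the score $g'/g$. When $g$ is log-concave, one can instead use the log-concave maximum likelihood estimator (MLE), smoothed with an explicit data-driven bandwidth (Dümbgen and Rufibach, 2009; Chen and Samworth, 2013). Laha (2021) took this route in the symmetric one-sample model. Saha, Das and Laha (2023), henceforth SDL, carried it over to (1.1), and their Theorem 4.1 asserts that the resulting truncated one step estimator is adaptive.

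The argument in SDL is the only earlier one that we know. It first seeks a Hellinger rate for the density estimator. For this it uses the global rate of the MLE (Doss and Wellner, 2016) and two continuity theorems for log-concave projections (Dümbgen, Samworth and Schuhmacher, 2011; Barber and Samworth, 2021). It then converts this into an $L_2$ rate for the score, and applies a bracketing inequality to function classes whose envelopes grow polynomially with the sample size. That second part takes thirteen auxiliary lemmas and refers to Laha (2021) for six proofs.

### 1.1. Main contribution

We prove the theorem of SDL with three short lemmas.

*Sign changes (Lemma B.1).* Between two knots, the MLE lies below the true density on at most one interval. This gives a rate for both the estimated distribution function and the bandwidth.

*A fixed envelope (Lemma D.1).* The score of a log-concave density is bounded by the negative logarithm of a nearby tail probability. The rate for the distribution function therefore puts the truncated score under an envelope that does not depend on the sample size.

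*Level sets (Lemma D.2).* The sets on which the truncated score exceeds a positive level are intervals. Hence the ordinary empirical distribution function controls the empirical process term.

The only results about the MLE that we import are its piecewise log-linear form and its first-order optimality conditions.

Sections 2 and 3 define the model and the estimator. Section 4 states the theorem and credits the sources of the techniques. The Appendix contains the complete proof.

## 2. Mathematical formulation

We observe $X_i=\mu_0+e_i$ for $i\le m$ and $Y_j=\mu_0+\Delta_0+e'_j$ for $j\le n$. The $N=m+n$ errors are independent, with common density $g_0=e^{\psi_0}$, distribution function $G_0$ and law $P_0$. Limits are taken along an arbitrary sequence of sample sizes with $\min(m,n)\to\infty$.

Let $\mathcal{LC}$ be the class of upper semicontinuous log-concave densities on $\mathbb R$. Let $\mathcal P_0$ be the class of centered densities with finite Fisher information for location. Thus $g_0\in\mathcal P_0$ means that $g_0$ has mean zero, is absolutely continuous on $\mathbb R$, and satisfies

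$$\mathcal I=\int(\psi_0')^2g_0<\infty .$$

In that case $\mathcal I>0$, the derivative $g_0'=\psi_0'g_0$ is integrable, and $\int\psi_0'g_0=0$.

### 2.1. Notation

Derivatives of concave functions are right derivatives. We write $P_0h=\int h\,dP_0$, $\|h\|^2=P_0h^2$, and $\|\cdot\|_\infty$ for the supremum norm. For a distribution function $G$, put

$$\tau_G=\min(G,1-G),\qquad \tau_0=\tau_{G_0}.$$

The empirical processes of the errors are

$$\mathbb G_mh=\frac1{\sqrt m}\sum_{i=1}^m\{h(e_i)-P_0h\},\qquad \mathbb G'_nh=\frac1{\sqrt n}\sum_{j=1}^n\{h(e'_j)-P_0h\}.$$

Sets are identified with their indicator functions.

## 3. Method

This section recalls the estimator of SDL.

### 3.1. Truncated one step estimator

Take preliminary estimators $\bar\mu$ and $\bar\Delta$, and a positive log-concave density estimator $\hat g=e^{\hat\psi}$ with distribution function $\hat G$. For a truncation level $\eta=\eta_{m,n}\in(0,1/2)$, define

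$$\hat s=\hat\psi'\,1\{\eta\le\hat G\le1-\eta\},\qquad \hat{\mathcal I}=\int\hat s^2\hat g .$$

The truncated one step estimator is

$$\hat\Delta=\bar\Delta+\frac1{\hat{\mathcal I}}\left\{\frac1m\sum_{i=1}^m\hat s(X_i-\bar\mu)-\frac1n\sum_{j=1}^n\hat s(Y_j-\bar\mu-\bar\Delta)\right\}. \tag{3.1}$$

### 3.2. Preliminary estimators

SDL choose $\bar\mu=\bar X$ and $\bar\Delta=\bar Y-\bar X$. Let $W_1,\dots,W_N$ be the pooled residuals $X_i-\bar X$ and $Y_j-\bar Y$, and let $\mathbb F_N$ be their empirical distribution function. The residuals sum to zero, and they are almost surely distinct once $m,n\ge2$. Let $\hat f$ be their log-concave MLE, with distribution function $\hat F$.

The *pooled-smoothed estimator* is the Gaussian convolution

$$\hat g=\hat f*\mathcal N(0,\hat\lambda^2),\qquad \hat\lambda^2=\frac1{N-1}\sum_{i=1}^NW_i^2-\operatorname{Var}(\hat F). \tag{3.2}$$

Its variance is the sample variance of the pooled residuals. Equation (B.2) below shows that $\hat\lambda>0$. So $\hat g$ is positive, and it is log-concave by Fact 2.

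## 4. Asymptotic properties

SDL impose the following smoothness assumption.

**Assumption 1.** For some $\kappa>0$, the function $\psi_0'$ is $\kappa$-Lipschitz on the interior of $\{g_0>0\}$.

**Theorem 4.1** (Saha, Das and Laha). *Let $g_0\in\mathcal{LC}\cap\mathcal P_0$ satisfy Assumption 1, and let $\eta=CN^{-2\varrho/5}$ with $C>0$ and $\varrho\in(0,1/4]$. Let $\hat\Delta$ be the estimator (3.1) with the preliminary estimators of Section 3.2. As $\min(m,n)\to\infty$,*

$$\sqrt{\frac{mn}N}\,(\hat\Delta-\Delta_0)\to_d\mathcal N(0,\mathcal I^{-1}). \tag{4.1}$$

*Proof outline.* We first show that $\|\hat G-G_0\|_\infty=O_p(N^{-1/4}\log N)$, which is $o_p(\eta^2)$. Under Assumption 1, a unit shift can at worst square a tail probability of $G_0$, up to a constant. Within distance one of the truncation interval, the tails of $G_0$ are therefore at least of order $\eta^2$, and the tails of $\hat G$ are comparable to them. Log-concavity turns this into $|\hat s|\le K\log(1/\tau_0)$ for a constant $K$. With this envelope, pointwise consistency of $\hat s$ is enough to complete the usual one step expansion.

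*Comparison with earlier work.* The expansion in Appendix C is the standard one for one step estimators, and SDL use it too. They also pass from concave functions to their derivatives, as we do through Fact 3. That weak convergence of log-concave laws implies convergence of their densities is known (Cule and Samworth, 2010).

Arguing between consecutive knots is the method behind the Marshall-type inequalities of Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018, Lemma 2). The latter inequality requires the true density to be an exponential times a concave function on the range of the data. Lemma B.1 bounds only an integrated difference of distribution functions, but it holds for every log-concave density.

Bounding the slope of a log-concave density by a tail quantity is a familiar device. Ryter and Dümbgen (2024) use the mean excess function in this way to study the unsmoothed MLE of an i.i.d. sample. Treating unbounded scores through a weighted empirical process goes back to Pyke and Shorack (1968).

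**Remark 1.** Our route also avoids two steps that need further justification in SDL. They treat the sample means as $\sqrt N$-consistent, which fails when $m/N$ tends to $0$ or $1$. Also, Step 3 of their Appendix B derives bounds for the squares of the Hellinger error and the bandwidth, but states them for the unsquared quantities.

## 5. Discussion

The proof gives slightly more than Theorem 4.1. It allows any $\eta\to0$ with $\eta^2N^{1/4}/\log N\to\infty$. It also uses Assumption 1 only through Condition 1 below. The standard Laplace density violates Assumption 1 at the origin, but it satisfies Condition 1 with $c=e^{-1}$, so (4.1) holds for it as well.

The proof does use truncation. We make no claim about the conjecture of SDL that (4.1) holds for $\eta=0$.

# Appendix

Appendix A reduces Theorem 4.1 to two statements, which are proved in Appendices B and C. Appendix D proves the two lemmas used in Appendix C. Appendix E states the standard facts that we quote.

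## A. Proof architecture

We isolate one property of $g_0$ and one property of its estimator.

**Condition 1.** The density $g_0$ is positive on $\mathbb R$, and there is $c\in(0,1]$ such that $\tau_0(x+t)\ge c\,\tau_0(x)^2$ for all $x\in\mathbb R$ and $|t|\le1$.

**Condition 2.** The estimator $\hat g$ is a positive log-concave density, $\eta\to0$, and $\|\hat G-G_0\|_\infty=o_p(\eta^2)$.

**Proposition 1.** *Let $g_0\in\mathcal{LC}\cap\mathcal P_0$.*

*(a) Assumption 1 implies Condition 1.*

*(b) The pooled-smoothed estimator satisfies $\|\hat G-G_0\|_\infty=O_p(N^{-1/4}\log N)$.*

**Theorem A.1.** *Let $g_0\in\mathcal{LC}\cap\mathcal P_0$, and let Conditions 1 and 2 hold. If $\bar\mu\to_p\mu_0$ and $\sqrt{mn/N}\,(\bar\Delta-\Delta_0)=O_p(1)$, then the estimator (3.1) satisfies (4.1).*

These two results imply Theorem 4.1. Indeed, there $\eta^2\ge C^2N^{-1/5}$, so Proposition 1 yields both conditions. Moreover $\bar X\to_p\mu_0$, and $\bar Y-\bar X$ has mean $\Delta_0$ and variance $\operatorname{Var}(e_1)N/(mn)$, which is finite by Fact 2.

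## B. Proof of Proposition 1

### B.1. Step 1: the tails of $g_0$

Suppose that the interval $\{g_0>0\}$ had a finite endpoint. By Assumption 1, $\psi_0'$ would be bounded near that endpoint, so $g_0$ would have a positive one-sided limit there. This contradicts the continuity of $g_0$. Hence $g_0>0$ on $\mathbb R$.

Assumption 1 now gives $\psi_0(y\pm t)\ge\psi_0(y)\pm t\psi_0'(y)-\kappa t^2/2$. Adding the two inequalities, we get

$$g_0(y)^2\le e^{\kappa}g_0(y+t)\,g_0(y-t)\qquad\text{for }|t|\le1 .$$

By the Cauchy–Schwarz inequality, every half-line $A$ satisfies

$$P_0(A)^2\le e^\kappa P_0(A+t)P_0(A-t)\le e^\kappa P_0(A+t).$$

Taking $A=(-\infty,x]$ and $A=(x,\infty)$ proves part (a) with $c=e^{-\kappa}$.

### B.2. Step 2: a deterministic inequality for the MLE

Put

$$\epsilon=\|\mathbb F_N-G_0\|_\infty,\qquad \ell=\max_iW_i-\min_iW_i,\qquad \Gamma(x)=\int_{-\infty}^x(\mathbb F_N-\hat F).$$

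**Lemma B.1.** *If $g_0$ is log-concave, then $0\le\Gamma\le2\epsilon\ell$ on $\mathbb R$.*

*Proof.* By Fact 1, $\Gamma$ is nonnegative, and it vanishes at the knots and outside the range of the data. So let $x\in[u,v]$, where $u<v$ are consecutive knots. Write $D=\hat F-G_0$. Fact 1 and the continuity of $G_0$ give $|D(u)|\le\epsilon$ and $|D(v)|\le\epsilon$.

We claim that $D\ge-\epsilon$ on $[u,x]$ or $D\le\epsilon$ on $[x,v]$. Otherwise there are points $u<y<z<v$ with $D(y)<-\epsilon$ and $D(z)>\epsilon$, so that

$$D(u)>D(y),\qquad D(y)<D(z),\qquad D(z)>D(v).$$

Then $g_0-\hat f$ takes a positive, a negative and a positive value in $[u,v]$, in this order. That is impossible, because $\psi_0-\log\hat f$ is concave on $[u,v]$.

In the first case, $\Gamma(x)=\int_u^x\{(\mathbb F_N-G_0)-D\}\le2\epsilon\ell$. In the second case, $\Gamma(x)=\int_x^v\{D-(\mathbb F_N-G_0)\}\le2\epsilon\ell$. $\square$

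### B.3. Step 3: the rate for $\hat G$

Let $B=\|g_0\|_\infty$, which is finite by Fact 2. The first $m$ residuals are $e_i-\bar e$, where $\bar e$ is the mean of $e_1,\dots,e_m$. Their empirical distribution function is uniformly within

$$m^{-1/2}\sup_x|\mathbb G_m(-\infty,x]|+B|\bar e|=O_p(m^{-1/2})$$

of $G_0$. The same holds for the second sample with $n$ in place of $m$. The two samples enter $\mathbb F_N$ with weights $m/N$ and $n/N$. Also, $\ell$ is at most four times the largest absolute error, and the errors have exponential tails by Fact 2. Therefore

$$\epsilon=O_p\!\left(\frac{\sqrt m+\sqrt n}N\right)=O_p(N^{-1/2}),\qquad \ell=O_p(\log N). \tag{B.1}$$

Both $\mathbb F_N$ and $\hat F$ have mean zero, by Fact 1. Two integrations by parts give $\int x^2\,d(\mathbb F_N-\hat F)=2\int\Gamma$. Since $|W_i|\le\ell$, Lemma B.1 shows that

$$0<\hat\lambda^2=\frac1{N-1}\int x^2\,d\mathbb F_N+2\int\Gamma\le\frac{\ell^2}{N-1}+4\epsilon\ell^2 . \tag{B.2}$$

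Next, for $h>0$, the monotonicity of $\hat F$ and Lemma B.1 give

$$\hat F(x)\le\frac1h\int_x^{x+h}\hat F\le\frac1h\int_x^{x+h}\mathbb F_N+\frac{2\epsilon\ell}h\le G_0(x)+Bh+\epsilon+\frac{2\epsilon\ell}h .$$

Averaging over $[x-h,x]$ gives the matching lower bound. Finally, $\hat G(x)$ is the average of $\hat F(x-\hat\lambda z)$ over a standard normal $z$, and $G_0$ is $B$-Lipschitz. Hence

$$\|\hat G-G_0\|_\infty\le Bh+\epsilon+\frac{2\epsilon\ell}h+B\hat\lambda .$$

With $h=N^{-1/4}$, part (b) follows from (B.1) and (B.2). $\square$

## C. Proof of Theorem A.1

Put

$$\nu=\sqrt{mn/N},\qquad a=\bar\mu-\mu_0,\qquad b=a+\bar\Delta-\Delta_0,\qquad r=\max(|a|,|b|).$$

By hypothesis, $r\to_p0$ and $\nu(a-b)=O_p(1)$. Write $\hat s_t=\hat s(\cdot-t)$. Since $X_i-\bar\mu=e_i-a$ and $Y_j-\bar\mu-\bar\Delta=e_j'-b$, definition (3.1) becomes

$$\nu\hat{\mathcal I}\,(\hat\Delta-\Delta_0)=\sqrt{\frac nN}\,\mathbb G_m\hat s_a-\sqrt{\frac mN}\,\mathbb G_n'\hat s_b+\nu T, \tag{C.1}$$

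where $T=P_0\hat s_a-P_0\hat s_b-(a-b)\hat{\mathcal I}$.

**First step: the score and the information.** Every subsequence has a further subsequence along which $r\to0$ and $\|\hat G-G_0\|_\infty/\eta^2\to0$ almost surely. Along it, Lemma D.1 applies to almost every sample path. It follows that

$$\omega:=\sup_{|t|\le r}\|\hat s_t-\psi_0'\|\to_p0,\qquad \hat{\mathcal I}\to_p\mathcal I. \tag{C.2}$$

By part (i) of the same lemma, $|\psi_0'|$, $|\hat s_a|$ and $|\hat s_b|$ are all bounded by $K\log(1/\tau_0)$ with probability tending to one.

**Second step: the drift.** We have $P_0\hat s_t=\int\hat s(x)g_0(x+t)\,dx$. As $\hat s$ is bounded and $g_0'$ is integrable, Fubini's theorem gives

$$P_0\hat s_a-P_0\hat s_b=\int_b^a\!\int\hat s(x)g_0'(x+t)\,dx\,dt=\int_b^aP_0(\hat s_t\psi_0')\,dt .$$

By the Cauchy–Schwarz inequality, $|P_0(\hat s_t\psi_0')-\mathcal I|\le\omega\sqrt{\mathcal I}$ for $|t|\le r$. So (C.2) yields

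$$\nu|T|\le\nu|a-b|\,\big(\omega\sqrt{\mathcal I}+|\hat{\mathcal I}-\mathcal I|\big)=o_p(1).$$

**Third step: asymptotic normality.** By the first step, Lemma D.2 applies to each sample with $h_0=\psi_0'$. The right side of (C.1) therefore equals

$$\sqrt{\frac nN}\,\mathbb G_m\psi_0'-\sqrt{\frac mN}\,\mathbb G_n'\psi_0'+o_p(1).$$

The variables $\mathbb G_m\psi_0'$ and $\mathbb G'_n\psi_0'$ are independent. By the central limit theorem, their characteristic functions converge locally uniformly to that of $\mathcal N(0,\mathcal I)$. The squares of the two weights sum to one, so the last display converges in law to $\mathcal N(0,\mathcal I)$, whether or not $m/N$ converges. Dividing by $\hat{\mathcal I}\to_p\mathcal I$ proves (4.1). $\square$

## D. Auxiliary lemmas for Theorem A.1

### D.1. A lemma on the truncated score

This lemma is deterministic.

**Lemma D.1.** *Let $g_0\in\mathcal{LC}\cap\mathcal P_0$ satisfy Condition 1, and put $H=K\log(1/\tau_0)$ with $K=4+\log_2(32/c^3)$. For $k\ge1$, let $g_k=e^{\psi_k}$ be a positive log-concave density with distribution function $G_k$, and let $\eta_k\in(0,1/2)$. Write*

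$$\tau_k=\tau_{G_k},\qquad s_k=\psi_k'\,1\{\tau_k\ge\eta_k\},\qquad \delta_k=\|G_k-G_0\|_\infty .$$

*If $\eta_k\to0$ and $\delta_k=o(\eta_k^2)$, then the following hold.*

*(i) $|\psi_0'|\le H$. As soon as $\delta_k\le c\eta_k^2/8$, also $|s_k(\cdot-t)|\le H$ for all $|t|\le1$.*

*(ii) $\sup_{|t|\le r_k}\|s_k(\cdot-t)-\psi_0'\|\to0$ for every nonnegative sequence $r_k\to0$.*

*(iii) $\int s_k^2g_k\to\mathcal I$.*

*Proof.* (i) Let $g=e^\psi$ be any positive log-concave density, with distribution function $G$. Concavity gives $g(z+1)\le e^{\psi'(y)}g(z)$ for $z\ge y$. Integrating over $z\ge y$, we get $1-G(y+1)\le e^{\psi'(y)}$. In the same way, $G(y-1)\le e^{-\psi'(y)}$. Hence

$$|\psi'(y)|\le\max_\pm\,\log\frac1{\tau_G(y\pm1)}. \tag{D.1}$$

For $g=g_0$, Condition 1 turns this into $|\psi_0'|\le\log\{1/(c\tau_0^2)\}\le H$.

Now suppose that $\delta_k\le c\eta_k^2/8$, and let $\tau_k(y)\ge\eta_k$. Since $|\tau_k-\tau_0|\le\delta_k\le\eta_k/2$, we have

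$$\tau_k(y)/2\le\tau_0(y)\le2\tau_k(y).$$

Condition 1 then gives

$$\tau_k(y\pm1)\ge c\,\tau_0(y)^2-\delta_k\ge c\,\tau_k(y)^2/8 .$$

By (D.1),

$$|s_k(y)|\le\log\frac8{c\,\tau_k(y)^2}. \tag{D.2}$$

This bound also holds when $\tau_k(y)<\eta_k$, because then $s_k(y)=0$.

If $|t|\le1$ and $s_k(x-t)\ne0$, then $\tau_k(x-t)\ge\tau_0(x-t)/2\ge c\,\tau_0(x)^2/2$. So (D.2) and $\tau_0\le1/2$ give

$$|s_k(x-t)|\le\log\frac{32}{c^3\tau_0(x)^4}\le H(x).$$

(ii) By Fact 2, the functions $\log G_k$ are concave. They converge pointwise to the differentiable function $\log G_0$. Fact 3 gives $g_k/G_k\to g_0/G_0$, and hence $\psi_k\to\psi_0$, pointwise. Now apply Fact 3 to the $\psi_k$. Since $x_k\to x$ implies $\tau_k(x_k)\to\tau_0(x)>0$, we obtain, for all but countably many $x$,

$$s_k(x_k)\to\psi_0'(x)\quad\text{whenever }x_k\to x. \tag{D.3}$$

Under $P_0$, the variable $\tau_0$ is uniform on $(0,1/2)$, so $\|H\|<\infty$. By (i), (D.3) and dominated convergence, $\|s_k(\cdot-t_k)-\psi_0'\|\to0$ for every sequence $t_k\to0$. This is equivalent to (ii).

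(iii) For each $u\in(0,1)$ we have $G_k^{-1}(u)\to G_0^{-1}(u)$, because $G_0$ is continuous and strictly increasing. Also $\tau_k(G_k^{-1}(u))=\min(u,1-u)$. So for large $k$, (D.2) bounds $|s_k\circ G_k^{-1}|$ by a fixed function in $L_2(0,1)$. By (D.3) and dominated convergence,

$$\int s_k^2g_k=\int_0^1s_k(G_k^{-1}(u))^2\,du\to\int_0^1\psi_0'(G_0^{-1}(u))^2\,du=\mathcal I.\qquad\square$$

### D.2. A lemma on the empirical process

Fix $K>0$. Let $\mathcal M$ be the class of functions $h$ that are non-increasing on some interval (possibly $\mathbb R$), vanish off that interval, and satisfy $|h|\le K\log(1/\tau_0)$.

**Lemma D.2.** *Fix $h_0\in\mathcal M$. Let $h_m$ be random functions, which may depend on both samples, with $\mathbb P(h_m\in\mathcal M)\to1$ and $\|h_m-h_0\|\to_p0$. Then $\mathbb G_m(h_m-h_0)\to_p0$.*

*Proof.* Replacing $h_m$ by $h_0$ on the exceptional event, we may assume that $h_m\in\mathcal M$. We treat the positive parts. The negative parts are handled in the same way, with $\{h<-v\}$ in place of $\{h>v\}$. By Fubini's theorem,

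$$\mathbb G_m(h_m^+-h_0^+)=\int_0^\infty R_m(v)\,dv,\qquad R_m(v)=\mathbb G_m\{h_m>v\}-\mathbb G_m\{h_0>v\}.$$

For $h\in\mathcal M$ and $v>0$, the set $\{h>v\}$ is an interval on which $\tau_0\le e^{-v/K}$. By continuity, the same bound holds at its endpoints. With $V_m$ as in Fact 4(b), it follows that

$$|R_m(v)|\le4V_m\,e^{-v/(4K)}. \tag{D.4}$$

For every $\gamma>0$, the symmetric difference of the intervals $\{h_m>v\}$ and $\{h_0>v\}$ has $P_0$-measure at most

$$P_0(|h_0-v|\le\gamma)+\|h_m-h_0\|^2/\gamma^2 .$$

This measure therefore tends to zero in probability whenever $P_0(h_0=v)=0$, which excludes only countably many $v$. The difference of two intervals is a union of at most two intervals. So Fact 4(a) gives $R_m(v)\to_p0$ for almost every $v$.

By (D.4) and dominated convergence,

$$\mathbb E\int_0^\infty\frac{|R_m(v)|}{1+V_m}\,dv\to0 .$$

Since $V_m=O_p(1)$, the lemma follows. $\square$

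## E. Technical facts

**Fact 1** (Dümbgen and Rufibach, 2009, Theorems 2.1 and 2.4, Corollaries 2.3 and 2.5). Let $W_1,\dots,W_N$ be distinct real numbers, $N\ge2$. Their log-concave MLE $\hat f$ exists, is unique, and vanishes outside $[\min W_i,\max W_i]$. On that interval, $\log\hat f$ is continuous and piecewise affine. Its *knots* are the two endpoints and the finitely many points where the slope changes. The function $\Gamma(x)=\int_{-\infty}^x(\mathbb F_N-\hat F)$ is nonnegative and vanishes at every knot. Consequently $\hat F$ and $\mathbb F_N$ have the same mean, and $\mathbb F_N(u-)\le\hat F(u)\le\mathbb F_N(u)$ at every knot $u$.

**Fact 2.** A log-concave density $g$ satisfies $g(x)\le e^{\beta-\alpha|x|}$ for some $\alpha>0$ and $\beta\in\mathbb R$ (Cule and Samworth, 2010, Lemma 1). Its distribution function is log-concave, and so is its convolution with a Gaussian density (Prékopa, 1973).

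**Fact 3** (Rockafellar, 1970, Theorem 24.5). Let finite concave functions $\phi_k$ on $\mathbb R$ converge pointwise to a finite function $\phi$. If $\phi$ is differentiable at $x$ and $x_k\to x$, then $\phi_k'(x_k)\to\phi'(x)$.

**Fact 4** (see Shorack and Wellner, 1986, Chapter 3). Let $G_0$ be continuous with $0<G_0<1$, and write $\alpha_m(x)=\mathbb G_m(-\infty,x]$.

(a) If $J_m$ are random intervals with $P_0(J_m)\to_p0$, then $\mathbb G_m(J_m)\to_p0$.

(b) $V_m:=\sup_x|\alpha_m(x)|/\tau_0(x)^{1/4}=O_p(1)$.

Part (a) is the asymptotic equicontinuity in Donsker's classical theorem. For part (b), recall that $\alpha_m/(1-G_0)$ is a martingale in $x$ with variance $G_0/(1-G_0)$. Doob's inequality, applied to each tail in turn, gives $\mathbb E\sup_{\tau_0\le u}\alpha_m^2\le16u$ for $u\le1/2$. Summing over the sets $\{2^{-j-1}<\tau_0\le2^{-j}\}$ gives $\mathbb EV_m^2\le16\sum_{j\ge1}2^{-j}2^{(j+1)/2}<\infty$.
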